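\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Valid and optimal inference under the Hanurav-Vijayan sampling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Hanurav-Vijayan algorithm, which \texttt{SAS} runs by default for sampling with probabilities proportional to size, can make the Horvitz-Thompson estimator inconsistent. We determine what can still be inferred from the samples it produces. We prove that, given an observable statistic, the design is close in total variation to stratified simple random sampling. We find the minimax risk for a bounded variable over all estimators, including its asymptotic constant. This gives a necessary and sufficient condition for consistent estimation. For regular size variables and a positive sampling fraction, the risk is of order $\ln(n)/n$ instead of $1/n$. A post-stratified estimator, computed from the sample and the frame alone, attains this risk and yields asymptotically exact confidence intervals.
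\end{abstract}

\section{Introduction}

\noindent The algorithm of \citet{han} and \citet{vij} draws a sample of fixed size with prescribed inclusion probabilities. A \texttt{SAS} user who gives a size variable to the \texttt{SURVEYSELECT} procedure, without naming a method, obtains a sample from this algorithm. \citet{cha} showed that it amounts to a random perturbation of the inclusion probabilities, followed by the procedure of \citet{sun}, and that the perturbation can make the Horvitz-Thompson estimator inconsistent. He introduced a conditional estimator, proved it consistent when the $n$ largest probabilities are closely spaced, and advised against the algorithm. \\

\noindent This leaves open what should be done with the samples already collected. The conditional estimator depends on an internal random integer, which survey files do not normally record. To our knowledge, no limit distribution or valid confidence interval is available, and it is not known how much of the damage a better estimator could undo. Results for negatively dependent designs \citep{bra,ger} do not apply, since negative correlations would make the Horvitz-Thompson estimator consistent. Knowing the second-order inclusion probabilities does not settle the limit distribution either \citep{che}. \\

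\noindent We answer these questions. Section \ref{s:not} gives the notation. In Section \ref{s:hv}, we prove that a Hanurav-Vijayan sample is asymptotically indistinguishable from a stratified simple random sample whose strata and allocation can be read from the data. Section \ref{s:ht} shows that the customary intervals can fail even when the sampling fraction tends to zero. In Section \ref{s:mm}, we obtain the minimax risk over all estimators. In Section \ref{s:ps}, we give an estimator which attains it, with a central limit theorem and a consistent variance estimator. Examples are worked out in Section \ref{s:ex}, and the proofs are in the appendices. \\

\noindent Several of our tools are classical. Transferring results between designs which are close in total variation goes back to \citet{haj}, see also \citet{ber}. Conditioning on post-stratum sample sizes was advocated by \citet{hol}. Minimax estimation of a bounded variable under simple random sampling is due to \citet{hod}, and our lower bound uses the beta priors which are standard for that problem. \citet{aro} study minimaxity among unbiased estimators, whereas we place no restriction on the estimator.

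\section{Notation} \label{s:not}

\noindent The units of $U=\{1,\ldots,N\}$ have inclusion probabilities $0<\pi_1\le\cdots\le\pi_N<1$, whose sum $n$ is an integer. The sample is $S$, and $I_k$ is the indicator of $k\in S$. The parameter is the mean $\mu_y=N^{-1}\sum_{k\in U}y_k$. We write
\[
m=N-n,\qquad \pi_*=\pi_{m+1},\qquad x_k=\min(\pi_k,\pi_*),\qquad \pi_m^+=\sum_{k\le m}\pi_k,\qquad \kappa=\frac{\pi_m^+}{n}.
\]
Since $\pi_m^+=\sum_{k>m}(1-\pi_k)$, we have $\kappa\ge1-\pi_N$. The spacings between the largest probabilities enter our results through
\begin{equation}
\Gamma(\pi)=\sum_{i=1}^{n-1}\frac{\pi_{m+i+1}-\pi_{m+i}}{i}.
\end{equation}
Limits are taken along a sequence of populations with $n\to\infty$. Each result states which of the following assumptions it uses.
\begin{itemize}
\item[VA1:] We have $0\le y_k\le1$ for all $k\in U$.
\item[VA2:] The quantity $N^{-1}\sum_{k<m}(y_{k+1}-y_k)^2$ is bounded away from $0$.
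\item[SD1:] For some constants $f_1<1$ and $0<\lambda_1\le\Lambda_1$, we have $n/N\le f_1$, and $\lambda_1 n/N\le\pi_k\le\Lambda_1 n/N$ for all $k\in U$.
\item[SD2:] We have $\Gamma(\pi)\to0$.
\end{itemize}

\noindent Assumption (VA1) covers proportions, and any bounded variable after rescaling. Assumption (VA2) excludes variables which are smooth functions of the rank, for which the limit distribution would be degenerate. Assumption (SD1) is that of \citet{cha}, except that the sampling fraction may vanish. For any $K\le n$,
\[
K^{-1}(\pi_{m+K}-\pi_{m+1})\le\Gamma(\pi)\le(\pi_{m+K}-\pi_{m+1})+K^{-1}.
\]
Hence (SD2) means that $\pi_{m+K}-\pi_{m+1}\to0$ for each fixed $K$. It is weaker than Chauvet's condition that all $n-1$ spacings be uniformly $o(1/\ln n)$. The letter $C$ denotes a positive constant which depends at most on $f_1,\lambda_1,\Lambda_1$, and may change from line to line.

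\section{Hanurav-Vijayan procedure and stratified sampling} \label{s:hv}

\noindent By Proposition 1 of \citet{cha}, the Hanurav-Vijayan design $p$ is produced by Algorithm \ref{algo}, which we take as its definition.

\begin{algorithm}[ht]
\caption{Hanurav-Vijayan procedure in sequential form} \label{algo}
Phase 1: Put $\pi_{N+1}=1$, and draw $n'\in\{1,\ldots,n\}$ with
\[
\Pr(n'=i)=\delta_i=(\pi_{m+i+1}-\pi_{m+i})\,\frac{\pi_m^++i\pi_*}{\pi_m^+}.
\]
Let $N'=m+n'$ and $U'=\{1,\ldots,N'\}$. Include all the units $k>N'$ in the sample.

\medskip
Phase 2: For $k=1,\ldots,N'$ in turn, include unit $k$ with probability
\[
a_k=\frac{r_kx_k}{T_k},\qquad\textrm{where}\quad r_k=n'-\sum_{l<k}I_l\quad\textrm{and}\quad T_k=\sum_{l=k}^{N'}x_l.
\]
\end{algorithm}

\noindent Given $n'$, the inclusion probabilities are $\pi_k(0)=n'x_k/T_1$ for $k\in U'$, and $\pi_k(0)=1$ for $k>N'$. They satisfy $E\{\pi_k(0)\}=\pi_k$. Since $T_1=\pi_m^++n'\pi_*$ lies between $\kappa n$ and $n$, we have
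\begin{equation} \label{e:basic}
\pi_k(0)\le1-\kappa\ \ (k\in U'),\qquad \kappa\delta_i\le\pi_{m+i+1}-\pi_{m+i}\le\delta_i.
\end{equation}
Under (SD1), we also have $\kappa\ge\lambda_1(1-f_1)$, and therefore
\begin{equation} \label{e:order}
C^{-1}\frac{n'}{N}\le\pi_k(0)\le C\frac{n'}{N}\ \ (k\in U'),\qquad
\frac12\Big\{\frac1n+\Gamma(\pi)\Big\}\le E\Big(\frac1{n'}\Big)\le C\Big\{\frac1n+\Gamma(\pi)\Big\}.
\end{equation}

\noindent The integer $N'$ is hidden, but the largest unit which was not selected,
\[
M=\max(U\setminus S),
\]
is observed, and $m\le M\le N'$. Partition $\{1,\ldots,m\}$ into intervals $U_1,\ldots,U_H$, fixed in advance, and let $U_{H+1}=\{m+1,\ldots,M-1\}$, which may be empty. Let $n_h=|S\cap U_h|$, and call $\mathcal A=(M,n_1,\ldots,n_{H+1})$ the allocation. \\

\noindent We define a design $p^{str}$ as follows. Draw $\mathcal A$ from its distribution under $p$. Then take all the units $k>M$, leave out unit $M$, and select independent simple random samples of size $n_h$ in the strata $U_h$. For $k\le m$, let $\bar\pi_k$ be the mean of the inclusion probabilities in the stratum of $k$, and put
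\[
D=\sum_{k\le m}\frac{(\pi_k-\bar\pi_k)^2}{\pi_k},\qquad \rho=\max_{k\le m}\frac{\pi_k}{\bar\pi_k}.
\]
The total variation distance $d_{TV}$ is the largest difference between the probabilities that two designs give to the same set of samples.

\begin{prop} \label{p:tv}
For any inclusion probabilities and any partition into intervals,
\begin{equation} \label{e:tv}
d_{TV}(p,p^{str})\le\frac{12\sqrt{\rho D}}{\kappa}+\frac{8}{\kappa^3n}.
\end{equation}
Conversely, if (SD1) holds and $D\to\infty$, then $d_{TV}(p,p^{str})\ge1-\pi_N-o(1)$.
\end{prop}

\noindent The proof is given in Appendix \ref{a:tv}. Under (SD1), cutting the range of $\ln\pi_1,\ldots,\ln\pi_m$ into $H$ equal parts gives $D\le Cn/H^2$. The distance then tends to zero as soon as $H/\sqrt n\to\infty$, with no condition on the spacings. This order cannot be improved: if the $\pi_k$ are equally spaced, with a lag of order $n/N^2$, every partition with $H=o(\sqrt n)$ has $D\to\infty$. \\

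\noindent Proposition \ref{p:tv} states that the effect of Phase 1 is asymptotically confined to the observable allocation. Since (\ref{e:tv}) involves no variable of interest, it applies to any statistic. Suppose that a confidence set is computed as if the sample had been stratified, with allocation $\mathcal A$, on the population without the single unit $M$. Its true coverage is then within the bound (\ref{e:tv}) of its coverage under stratified sampling, averaged over $\mathcal A$. Thus the theory of stratified sampling, such as the normal and bootstrap approximations of \citet{bic}, carries over whenever its own conditions hold for the observed allocation with probability tending to one.

\section{Horvitz-Thompson estimator} \label{s:ht}

\noindent One might hope to ignore Phase 1 when the sampling fraction is small. Let $z_k=ny_k/(N\pi_k)$. The Horvitz-Thompson estimator and its customary with-replacement variance estimator are
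\[
\hat\mu_{y\pi}=\frac1n\sum_{k\in S}z_k,\qquad \hat v_{wr}=\frac{1}{n(n-1)}\sum_{k\in S}(z_k-\hat\mu_{y\pi})^2.
\]
Let $\bar z$ and $s_z^2$ be the mean and variance of the $z_k$ over $U$, with weights proportional to $x_k$. Put
\[
b_y=\frac1n\sum_{k>m}(\pi_k-\pi_*)(\bar z-z_k),\qquad D_1(\pi)=\frac1n\sum_{k>m}(\pi_k-\pi_*).
\]
The second quantity is the indicator used by \citet{cha} to prove inconsistency.

\begin{prop} \label{p:ht}
Suppose that $\pi_N\to0$, that the $z_k$ are uniformly bounded, and that $s_z^2$ is bounded away from $0$. Then $n\hat v_{wr}/s_z^2\to1$ in probability, and
\[
\frac{\hat\mu_{y\pi}-\mu_y-b_y}{\sqrt{\hat v_{wr}}}\longrightarrow\mathcal N(0,1)\quad\textrm{in distribution.}
\]
The usual normal interval has asymptotically nominal coverage for all such variables if and only if $\sqrt nD_1(\pi)\to0$. If $\sqrt nD_1(\pi)\to\infty$, its coverage tends to $0$ for some of them.
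\end{prop}

\noindent The proof is given in Appendix \ref{a:ht}. For sizes equally spaced in $[1,2]$, the indicator $D_1(\pi)$ is of order $n^2/N^2$, and the intervals break down when $n$ reaches the order $N^{4/5}$. If the $j$-th largest size is $1+\ln(N/j)$, it is of order $n/N$, and they break down at $N^{2/3}$.

\section{Minimax risk} \label{s:mm}

\noindent We now ask how well the mean can be estimated by any method. Let
\[
\mathcal R(\pi)=\inf_{\hat\mu}\ \sup_{y\in[0,1]^N}E(\hat\mu-\mu_y)^2,
\]
where $\hat\mu$ ranges over all functions of $S$, of $(y_k)_{k\in S}$ and of the whole vector $\pi$. Biased and nonlinear estimators are allowed. We compare $\mathcal R(\pi)$ with
\begin{equation} \label{e:W}
W(\pi)=\frac1{4N^2}\sum_{k\in U}E\Big\{\frac1{\pi_k(0)}-1\Big\}
=\frac1{4N^2}\Big\{\pi_m^+B\,E\Big(\frac1{n'}\Big)+\frac{\pi_m^+}{\pi_*}+\pi_*B-m\Big\},
\end{equation}
where $B=\sum_{k\le m}\pi_k^{-1}$. The second expression follows from $\sum_{k\in U'}\pi_k(0)^{-1}=(\pi_m^+/n'+\pi_*)(B+n'/\pi_*)$. We also need
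\[
\omega=\frac{E(1/n')}{E(1/n'^2)}\in[1,n].
\]
This ratio tends to infinity when bounded values of $n'$ make a negligible contribution to $E(1/n')$. Both $W(\pi)$ and $\omega$ can be computed from the ordered frame in $O(N)$ operations.

\begin{prop} \label{p:mm}
Suppose that (SD1) holds. Then
\begin{equation} \label{e:mm}
C^{-1}\Big\{\frac1n+\Gamma(\pi)\Big\}\le\mathcal R(\pi)\le C\Big\{\frac1n+\Gamma(\pi)\Big\}
\qquad\textrm{and}\qquad
\Big|\frac{\mathcal R(\pi)}{W(\pi)}-1\Big|\le C\omega^{-1/6}.
\end{equation}
The same bounds hold if the estimators are also allowed to use $n'$.
\end{prop}

\noindent The lower bounds are proved in Appendix \ref{a:mm}, and the upper bounds follow from Proposition \ref{p:ps} below. By Proposition \ref{p:mm}, a uniformly consistent estimator exists if and only if (SD2) holds. A maximal mean square error of order $1/n$ is attainable if and only if $\Gamma(\pi)=O(1/n)$. When $\omega\to\infty$, the minimax risk is equivalent to $W(\pi)$, and nothing is lost asymptotically by not knowing $n'$. An upper bound of order $E(1/n')$, for an estimator which uses $n'$, is already contained in the proof of Proposition 4 of \citet{cha}. \\

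\noindent Under Poisson sampling with the same probabilities, the Horvitz-Thompson estimator centred at $1/2$ has maximal risk $(4N^2)^{-1}\sum_k(\pi_k^{-1}-1)$. Equation (\ref{e:W}) therefore identifies the cost of the algorithm. Each $\pi_k$, which is the arithmetic mean of $\pi_k(0)$, is replaced with the harmonic mean of $\pi_k(0)$.

\section{Post-stratified estimator} \label{s:ps}

\noindent The strata of Section \ref{s:hv} are numerous, and some of them contain no sampled unit when $n'$ is small. For estimating a mean, a few strata are enough if the units are weighted within them. Fix an integer $H\ge1$, and cut $\{1,\ldots,M\}$ into the post-strata
\[
\hat U_h=\{k:\ (h-1)M/H<k\le hM/H\},\qquad h=1,\ldots,H.
\]
With $S_h=S\cap\hat U_h$, define
\begin{equation} \label{e:ps}
\hat\mu_{ps}=\frac1N\Big\{\sum_{k>M}y_k+\sum_{h=1}^H|\hat U_h|\,\hat y_h\Big\},\qquad
\hat y_h=\frac{\sum_{k\in S_h}y_k/x_k}{\sum_{k\in S_h}1/x_k},
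\end{equation}
where $\hat y_h=1/2$ if $S_h$ is empty. In words, the units above the largest non-selected unit receive weight $1$. The other inclusion probabilities are capped at $\pi_*$, and the resulting weights are post-stratified by rank. A unit $k\in S_h$ has weight $w_k=|\hat U_h|x_k^{-1}/\sum_{l\in S_h}x_l^{-1}$, and we estimate the variance by
\[
\hat v_{ps}=\frac1{N^2}\sum_{h=1}^H\sum_{k\in S_h}w_k(w_k-1)(y_k-\hat y_h)^2.
\]
Neither quantity uses $n'$ or second-order inclusion probabilities.

\begin{prop} \label{p:ps}
Suppose that (SD1) holds.
\begin{itemize}
\item[(i)] If $H=\lceil\omega^{1/3}\rceil$, then
\[
\sup_{y\in[0,1]^N}E(\hat\mu_{ps}-\mu_y)^2\le(1+C\omega^{-1/6})\,W(\pi).
\]
\item[(ii)] If (VA1) and (VA2) hold, if $H\to\infty$, and if $H^2/n'\to0$ in probability, then $\Pr(\hat v_{ps}>0)\to1$ and
\[
\frac{\hat\mu_{ps}-\mu_y}{\sqrt{\hat v_{ps}}}\longrightarrow\mathcal N(0,1)\quad\textrm{in distribution.}
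\]
\end{itemize}
\end{prop}

\noindent The proof is given in Appendix \ref{a:ps}. Under (SD2), the conditions on $H$ in (ii) are met by $H=\lceil\{n^{-1}+\Gamma(\pi)\}^{-1/3}\rceil$, because of (\ref{e:order}). Asymptotically exact intervals are therefore available for every sequence of designs satisfying (SD1) under which uniformly consistent estimation is possible at all. If $\omega\to\infty$, the choice in (i) also satisfies (ii), since $\omega\le1/E(1/n')$ by Jensen's inequality. The same estimator is then asymptotically minimax and gives valid intervals.

\section{Examples} \label{s:ex}

\noindent Assumption (SD2) can fail. Suppose that exactly $n-1$ units have size $2$, that the others have size $1$, and that $n/N\to f\in(0,1)$. Then $\delta_1$ is bounded away from $0$. When $n'=1$, the sample consists of all the large units and a single small one. The first part of the next result shows that such a failure needs an unlucky choice of $n$.

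\begin{prop} \label{p:ex}
Let the inclusion probabilities be proportional to sizes $0<X_1\le\cdots\le X_N$.
\begin{itemize}
\item[(i)] Let $n_1$ be an integer with $n_1X_N<\sum_kX_k$, and let $\varepsilon>0$. Whatever the sizes, we have $\Gamma(\pi)\le(1+\ln n_1)/(\varepsilon n_1)$ for all but at most $\varepsilon n_1$ of the sample sizes $n\le n_1$.
\item[(ii)] Suppose that the sizes are the ordered values of $N$ independent copies of a variable $X$, which has a continuous positive density $\phi$ on a compact interval $[\alpha_0,\alpha_1]\subset(0,\infty)$. Suppose that $n/N\to f>0$, with $f\alpha_1<E(X)$, and let $\xi$ be the quantile of order $1-f$ of $X$. Then, in probability with respect to the sizes, $\omega\to\infty$ and
\[
\frac{n}{\ln n}\,\mathcal R(\pi)\longrightarrow\frac{f^2\,E(X1_{X\le\xi})\,E(X^{-1}1_{X\le\xi})}{4\,E(X)\,\phi(\xi)}.
\]
\end{itemize}
\end{prop}

\noindent The proof is given in Appendix \ref{a:ex}. In case (ii), no estimator has a maximal mean square error of order $1/n$. The logarithm is due to the rare samples for which $n'$ is much smaller than $n$, and its coefficient carries the factor $f^2$. By (\ref{e:basic}), the ratio $n/n'$ is bounded in probability in this case, so that the intervals of Proposition \ref{p:ps} still have length $O_p(n^{-1/2})$.

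\section{Conclusion}

\noindent Samples drawn with the Hanurav-Vijayan algorithm support valid inference, provided that the frame is available. Given the largest non-selected unit and the counts in fine size classes, they behave as stratified simple random samples. For a mean, the reweighting (\ref{e:ps}) attains the minimax risk and gives normal confidence intervals. The remaining loss of precision is due to the design and cannot be removed by any estimator, which reinforces the advice of \citet{cha} for future surveys. The guarantees for the intervals are asymptotic, and we have not studied the choice of $H$ in small samples.

\appendix

\section{Preliminary results} \label{a:pre}

\noindent In this appendix we work conditionally on $n'=i$, and sums run over $U'$. We write $q_k=x_k/T_k$, and $\|\cdot\|_j$ for the $L^j$ norm. Lemma \ref{lem} holds whenever Phase 2 is run with positive numbers $x_k$ such that $x_k\le\pi_*$ for $k\le m$ and $x_k=\pi_*$ for $k>m$. Indeed, we then have $a_k\le1$ for $k\le m$, because $T_k\ge i\pi_*$, and the last $i$ steps select a simple random sample of size $r_{m+1}$.

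\begin{Lemma} \label{lem}
Let $z_1,\ldots,z_{N'}$ be real numbers, and $Z=\sum_kz_k\{I_k-\pi_k(0)\}$.
\begin{itemize}
\item[(a)] The sequence $r_k/T_k$ is a martingale. With $\beta_k=T_{k+1}^{-1}\sum_{l>k}x_lz_l$,
\[
Z=\sum_{k<N'}(I_k-a_k)(z_k-\beta_k).
\]
\item[(b)] We have $E(Z^2)\le\sum_k\pi_k(0)z_k^2$. If $|z_k|\le1$ for all $k$, then $\|Z\|_4\le C\{1+\sum_k\pi_k(0)z_k^2\}^{1/2}$, with $C$ absolute.
\item[(c)] We have $\sum_kE|a_k-\pi_k(0)|\le2\sqrt i$.
\item[(d)] The variable $G=N'-M$ satisfies $\Pr(G\ge g)\le(i\pi_*/T_1)^g$ for every integer $g\ge1$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Since $r_k-a_k=r_kT_{k+1}/T_k$, we have
\[
\frac{r_{k+1}}{T_{k+1}}-\frac{r_k}{T_k}=-\frac{I_k-a_k}{T_{k+1}}.
\]
This gives the martingale property, and $E(I_l\mid I_1,\ldots,I_k)=x_lr_{k+1}/T_{k+1}$ for $l>k$. The $k$-th term of the stated sum is therefore the $k$-th increment of $E(Z\mid I_1,\ldots,I_k)$. The last increment is zero, since $I_{N'}=a_{N'}$.

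(b) Let $\psi_k=T_k^{-1}\sum_{l\ge k}x_le^{\theta z_l}$, for a real $\theta$. We claim that $E\{\exp(\theta\sum_{l\ge k}z_lI_l)\mid r_k\}\le\psi_k^{r_k}$. There is equality for $k=N'$. If the claim holds for $k+1$, then given $r_k=r$ the expectation is at most
\[
\psi_{k+1}^r\Big\{1+rq_k\Big(\frac{e^{\theta z_k}}{\psi_{k+1}}-1\Big)\Big\}
\le\psi_{k+1}^r\Big\{1+q_k\Big(\frac{e^{\theta z_k}}{\psi_{k+1}}-1\Big)\Big\}^r=\psi_k^r,
\]
by Bernoulli's inequality. This is a comparison with sampling with replacement, in the spirit of \citet{hoe}. Since $\psi_1^i\le\exp\{i(\psi_1-1)\}$, we obtain
\[
E(e^{\theta Z})\le\exp\Big\{\sum_k\pi_k(0)(e^{\theta z_k}-1-\theta z_k)\Big\}.
\]
Expanding at $\theta=0$ gives the first bound. If $|z_k|\le1$, the choices $\theta=\pm\{1+\sum_k\pi_k(0)z_k^2\}^{-1/2}$ give $E(e^{\theta Z})\le e$, and the second bound follows.

(c) The variable $r_k=\sum_{l\ge k}I_l$ has mean $\nu_k=\sum_{l\ge k}\pi_l(0)$, and variance at most $\nu_k$ by (b). Since $a_k=\pi_k(0)r_k/\nu_k$,
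\[
E|a_k-\pi_k(0)|\le\pi_k(0)/\sqrt{\nu_k}\le2(\sqrt{\nu_k}-\sqrt{\nu_{k+1}}).
\]
Summing over $k$ gives the result.

(d) We have $G\le i$. Write $(r)_g=r(r-1)\cdots(r-g+1)$. For $g\le i$, the event $G\ge g$ means that the last $g$ units of $U'$ are selected, which has probability $E\{(r_{m+1})_g\}/(i)_g$. Moreover,
\[
E\{(r_{k+1})_g\mid r_k\}=(1-gq_k)(r_k)_g\le(1-q_k)^g(r_k)_g.
\]
We conclude with $\prod_{k\le m}(1-q_k)=T_{m+1}/T_1=i\pi_*/T_1$.
\end{proof}

\noindent We also use two published results. The first is the weighted Hardy inequality \citep[Theorem 332]{har}. Read in reverse order, it states that for any real numbers $u_k$,
\begin{equation} \label{e:hardy}
\sum_kx_k\Big(\frac1{T_k}\sum_{l\ge k}x_lu_l\Big)^2\le4\sum_kx_ku_k^2.
\end{equation}
The second is the martingale central limit theorem \citep[Corollary 3.1 and the remarks following it]{hal}. Consider a sequence of centred martingales and of constants $\sigma_N>0$. If the increments are uniformly $o(\sigma_N)$, and if the sum of their conditional variances is $\sigma_N^2\{1+o_p(1)\}$, then the final value divided by $\sigma_N$ converges in distribution to $\mathcal N(0,1)$.

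\section{Proof of Proposition \ref{p:tv}} \label{a:tv}

\subsection*{An exactly stratified design}

\noindent Let $\bar p$ be the design with the same Phase 1 as $p$, in which Phase 2 is run with $\bar x_k=\bar\pi_k$ for $k\le m$ and $\bar x_k=\pi_*$ for $k>m$. Define $\bar T_k$, $\bar q_k$ and $\bar a_k$ accordingly. Since the $\pi_k$ are non-decreasing,
\[
\bar T_1=T_1\qquad\textrm{and}\qquad\bar T_k\le T_k\le\rho\bar T_k.
\]
Suppose that $\bar x_k=\bar x_{k+1}=x$, and write $r=r_k$ and $T=\bar T_k$. The outcomes $(I_k,I_{k+1})=(1,0)$ and $(0,1)$ both have conditional probability
\[
\frac{rx(T-rx)}{T(T-x)},
\]
and they lead to the same $r_{k+2}$. Given $n'$, the design $\bar p$ is therefore invariant under permutations within each of $U_1,\ldots,U_H$, and within $\{m+1,\ldots,N'\}$.

Take two samples with the same allocation. If $N'<M$, both have conditional probability zero. Otherwise they differ by one of these permutations. Hence $\bar p$ is constant on each level set of $\mathcal A$. The design $p^{str}$ is obtained by averaging $p$ over these level sets. This averaging leaves $\bar p$ unchanged and does not increase the total variation distance, so that
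\begin{equation} \label{e:two}
d_{TV}(p,p^{str})\le2\,d_{TV}(p,\bar p).
\end{equation}

\subsection*{Upper bound}

\noindent Fix $n'=i$, and let $P$ and $\bar P$ be the conditional distributions of the sample under $p$ and $\bar p$. Their transition probabilities coincide for $k>m$. Let $\tau$ be the first $k\le m$ such that $\pi_*r_k/\bar T_k>1-\kappa/2$, with $\tau=\infty$ if there is none.

Under $\bar P$, the martingale $\pi_*r_k/\bar T_k$ starts from $i\pi_*/T_1\le1-\kappa$. At $k=m+1$ it equals $r_{m+1}/i$, whose variance is at most $\pi_*/T_1\le1/(\kappa n)$ by Lemma \ref{lem}(b). Doob's inequality gives
\begin{equation} \label{e:doob}
\bar P(\tau\le m)\le\frac4{\kappa^3n}.
\end{equation}

Let $Q$ be the distribution obtained by using $a_k$ for $k<\tau$, and $\bar a_k$ for $k\ge\tau$. If $k\le m$ and $k<\tau$, then $a_k\le\pi_*r_k/\bar T_k\le1-\kappa/2$. The Kullback-Leibler divergence of a Bernoulli$(\bar a_k)$ variable from a Bernoulli$(a_k)$ variable is zero if $r_k=0$, and is otherwise at most
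\[
\frac{(\bar a_k-a_k)^2}{a_k(1-a_k)}\le\frac2\kappa\,r_k\,\frac{(\bar q_k-q_k)^2}{q_k}.
\]
Under $\bar P$, the mean of $r_k$ is $i\bar T_k/T_1\le\bar T_k/\kappa$. By the chain rule,
\[
KL(\bar P\,\|\,Q)\le\frac2{\kappa^2}\sum_{k\le m}\bar T_k\frac{(\bar q_k-q_k)^2}{q_k}
=\frac2{\kappa^2}\sum_{k\le m}\frac{T_k}{\bar T_k}\,x_k\Big(\frac1{T_k}\sum_{l\ge k}x_lu_l-u_k\Big)^2,
\]
where $u_k=(x_k-\bar x_k)/x_k$. Since $\sum_kx_ku_k^2=D$, inequality (\ref{e:hardy}) and the triangle inequality bound the last sum by $9\rho D$. Pinsker's inequality then gives $d_{TV}(\bar P,Q)\le3\sqrt{\rho D}/\kappa$.

The distributions $P$ and $Q$ can be coupled so that the samples agree unless $\tau\le m$. Therefore
\[
d_{TV}(P,Q)\le Q(\tau\le m)\le\bar P(\tau\le m)+d_{TV}(\bar P,Q).
\]
With (\ref{e:doob}), this gives $d_{TV}(P,\bar P)\le6\sqrt{\rho D}/\kappa+4/(\kappa^3n)$. Averaging over $i$ and using (\ref{e:two}) proves (\ref{e:tv}).

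\subsection*{Converse}

\noindent Let $z_k=(\pi_k-\bar\pi_k)/\bar\pi_k$, $Y=\sum_{k\le m}z_kI_k$ and $D'=\sum_{k\le m}\bar\pi_kz_k^2$. Under (SD1), $D'\ge D/C\to\infty$. The $z_k$ sum to zero in each stratum. Under $p^{str}$, the variable $Y$ is therefore centred given $\mathcal A$, and
\[
E(Y^2)\le\sum_{h\le H}\frac{E(n_h)}{|U_h|}\sum_{k\in U_h}z_k^2=D'.
\]
Under $p$ and given $n'=n$, its mean is $nD'/T_1\ge D'$, and its variance is at most $CD'$ by Lemma \ref{lem}(b). By Chebyshev's inequality, the event $Y>D'/2$ has probability $o(1)$ under $p^{str}$, and at least $\delta_n-o(1)\ge1-\pi_N-o(1)$ under $p$. \qed

\section{Proof of Proposition \ref{p:ht}} \label{a:ht}

\noindent Since $\delta_n\ge1-\pi_N\to1$, we may condition on $n'=n$. Then $U'=U$, and $\max_k\pi_k(0)\le\pi_N/\kappa\to0$. The conditional mean of $\hat\mu_{y\pi}$ is $\bar z$, and
\[
\bar z-\mu_y=\frac1n\sum_k\pi_k(\bar z-z_k)=\frac1n\sum_k(\pi_k-x_k)(\bar z-z_k)=b_y.
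\]
By Lemma \ref{lem}(a), $n(\hat\mu_{y\pi}-\bar z)$ is the final value of a martingale with bounded increments. By Lemma \ref{lem}(c), the sum of their conditional variances is
\begin{equation} \label{e:cv}
\sum_{k<N}a_k(1-a_k)(z_k-\beta_k)^2=\sum_{k<N}\pi_k(0)(z_k-\beta_k)^2+o_p(n).
\end{equation}
Adding unit $k$ to $\{k+1,\ldots,N\}$ increases the $x$-weighted sum of squared deviations of $z$ by $x_k(1-q_k)(z_k-\beta_k)^2$. Hence
\[
\sum_{k<N}\pi_k(0)(1-q_k)(z_k-\beta_k)^2=ns_z^2.
\]
We have $q_k\le1/n$ for $k\le m$, and $\sum_{k>m}\pi_k(0)=o(n)$. Thus (\ref{e:cv}) equals $ns_z^2+o_p(n)$, and $\sqrt n(\hat\mu_{y\pi}-\bar z)/s_z$ is asymptotically standard normal. Lemma \ref{lem}(b), applied to $z_k$ and to $z_k^2$, gives $n\hat v_{wr}=s_z^2+o_p(1)$.

It follows that the coverage tends to its nominal value if and only if $\sqrt nb_y\to0$, and that it tends to $0$ if $\sqrt n|b_y|\to\infty$. We always have $b_y=O\{D_1(\pi)\}$. Conversely, each weight $x_k/T_1$ is $o(1)$, and so is the total weight of the units $k>m$. We can therefore choose $k_0\le m$ so that $z_k=1_{k>k_0}$ has $\bar z\to1/2$. For this variable, $s_z^2\to1/4$ and $b_y=-\{1/2+o(1)\}D_1(\pi)$. \qed

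\section{Proof of Proposition \ref{p:mm}} \label{a:mm}

\noindent Let $W_i$ be the value of $(4N^2)^{-1}\sum_{k\in U'}\{\pi_k(0)^{-1}-1\}$ when $n'=i$. From (\ref{e:basic}), (\ref{e:order}) and $N'\ge(1-f_1)N$,
\begin{equation} \label{e:Wi}
C^{-1}/i\le W_i\le C/i,\qquad\textrm{so that}\qquad C^{-1}E(1/n')\le W(\pi)\le CE(1/n').
\end{equation}
The upper bounds in (\ref{e:mm}) therefore follow from Proposition \ref{p:ps}(i). For the lower bounds, we bound the Bayes risk under a prior on $\{0,1\}^N$, for estimators which may use $n'$. The prior must not depend on $n'$.

\subsection*{Bayes risk}

\noindent Take disjoint sets $B_g\subset U$ of sizes $N_g$, and an integer $K\ge1$. Let the $\theta_g$ be independent Beta$(K/2,K/2)$ variables. Given these, let the $y_k$ be independent, with a Bernoulli$(\theta_g)$ distribution for $k\in B_g$, and put $y_k=0$ for any remaining unit.

The pair $(S,n')$ is independent of $y$. Fix it, and let $s_g=|S\cap B_g|$. We have $E\{\theta_g(1-\theta_g)\}=\gamma$, where $\gamma=K/\{4(K+1)\}$, and the expected posterior variance of $\theta_g$ is $\gamma/(s_g+K)$. The expected posterior variance of the total over $B_g$ is thus
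\[
\gamma(N_g-s_g)+\gamma\frac{(N_g-s_g)^2}{s_g+K}=\gamma(N_g+K)\frac{N_g-s_g}{s_g+K}.
\]
This is a convex function of $s_g$, and the totals are independent under the posterior distribution. Let $\nu_g=\sum_{k\in B_g}\pi_k(0)$. By Jensen's inequality, the Bayes risk of any estimator, given $n'=i$, is at least
\begin{equation} \label{e:bayes}
\frac{\gamma}{N^2}\sum_gN_g\frac{N_g-\nu_g}{\nu_g+K}.
\end{equation}

\subsection*{Order of the risk}

\noindent Take $K=1$ and the single set $B_1=\{1,\ldots,m\}$. Then $\nu_1\le i$ and $\nu_1\le(1-\kappa)m$, so that (\ref{e:bayes}) is at least $\kappa m^2/(16N^2i)$. Averaging over $i$ and using (\ref{e:order}) gives the first lower bound.

\subsection*{Asymptotic constant}

\noindent Take $K=\lceil\omega^{1/3}\rceil\le N$, and let $L=\Lambda_1/\lambda_1$. Cut $U$ into at most $K$ intervals of at most $2N/K$ units. Cut it also into at most $K$ intervals on which $x_k$ varies by a factor of at most $L^{1/K}$. Let the $B_g$ be the intervals of the common refinement, of which there are at most $2K$.

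All the terms in (\ref{e:bayes}) are non-negative, and we keep those with $B_g\subset U'$. For these,
\[
N_g\frac{N_g-\nu_g}{\nu_g+K}\ \ge\ \frac{N_g^2}{\nu_g}-N_g-K\frac{N_g^2}{\nu_g^2}
\ \ge\ \sum_{k\in B_g}\Big\{\frac{L^{-1/K}}{\pi_k(0)}-1\Big\}-CK\frac{N^2}{i^2},
\]
by (\ref{e:order}). At most $2N/K$ units of $U'$ lie outside these intervals, and each has $\pi_k(0)^{-1}\le CN/i$. Also, $L^{-1/K}\ge1-C/K$ and $4\gamma\ge1-1/K$. Hence (\ref{e:bayes}) is at least
\[
W_i-\frac C{Ki}-\frac{CK^2}{i^2}.
\]
Averaging over $i$ and using (\ref{e:Wi}), we obtain
\[
\mathcal R(\pi)\ge W(\pi)-CE\Big(\frac1{n'}\Big)\Big(\frac1K+\frac{K^2}\omega\Big)\ge(1-C\omega^{-1/3})\,W(\pi).
\]
This proves the second lower bound. \qed

\section{Proof of Proposition \ref{p:ps}} \label{a:ps}

\subsection*{Preliminary result}

\noindent Suppose that (SD1) and (VA1) hold. We condition on $n'=i$ with $i\ge H$, and write $u=N/i$. By (\ref{e:basic}) and (\ref{e:order}), both $\pi_k(0)^{-1}$ and $\pi_k(0)^{-1}-1$ lie between $u/C$ and $Cu$ on $U'$.

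Define $U'_h$ in the same way as $\hat U_h$, with $N'$ in place of $M$. Its size $N_h$ lies between $N'/(2H)$ and $2N'/H$. Let $\bar y_h$ be the mean of $y$ over $U'_h$, and $e_k=y_k-\bar y_h$ for $k\in U'_h$. Put
\[
Y_0=\sum_{k\in U'}(I_k-a_k)\frac{e_k}{\pi_k(0)},\qquad
\sigma_i^2=\sum_{k\in U'}\Big\{\frac1{\pi_k(0)}-1\Big\}e_k^2.
\]

\begin{Lemma} \label{lem2}
We have
\[
\|N(\hat\mu_{ps}-\mu_y)-Y_0\|_2^2\le CN^2\Big(\frac1{Hi}+\frac{H^2}{i^2}\Big)
\qquad\textrm{and}\qquad
E(Y_0^2)\le\sigma_i^2\le N^2\Big(W_i+\frac C{Hi}\Big).
\]
\end{Lemma}

\begin{proof}
Let
\[
\hat N_h=\sum_{k\in S_h}\frac1{\pi_k(0)},\qquad \hat E_h=\sum_{k\in S_h}\frac{y_k-\bar y_h}{\pi_k(0)},\qquad d_h=\hat y_h-\bar y_h.
\]
Since $\pi_k(0)$ is proportional to $x_k$ on $U'$, we have $\hat E_h=\hat N_hd_h$, including when $S_h$ is empty. Therefore
\begin{equation} \label{e:dec}
N(\hat\mu_{ps}-\mu_y)=\sum_{h=1}^H\Big\{\hat E_h+(|\hat U_h|-\hat N_h)d_h-\sum_{k\in\hat U_h}(y_k-\bar y_h)\Big\}.
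\end{equation}
The sets $\hat U_h$ and $U'_h$ differ by at most $2G$ units, and $\|G\|_4\le C$ by Lemma \ref{lem}(d) and (\ref{e:basic}). Replacing $\hat U_h$ with $U'_h$ thus changes $\hat E_h$ and $\hat N_h$ by at most $CuG$. For the same reason, the inner sum in (\ref{e:dec}) is at most $2G$ in absolute value.

Since $\sum_{k\in U'_h}\pi_k(0)\le Ci/H$ and $i\ge H$, Lemma \ref{lem}(b) gives
\begin{equation} \label{e:four}
\|\hat E_h\|_4+\|\hat N_h-N_h\|_4+\big\|\hat N_h-|\hat U_h|\big\|_4\le Cu\sqrt{i/H}.
\end{equation}
From $N_hd_h=\hat E_h+(N_h-\hat N_h)d_h$ and $|d_h|\le1$, we deduce
\begin{equation} \label{e:dh}
\|d_h\|_4\le C\sqrt{H/i}.
\end{equation}
By the Cauchy-Schwarz inequality, the middle term in (\ref{e:dec}) has $L^2$ norm at most $Cu$. Summing over $h$ gives
\[
\|N(\hat\mu_{ps}-\mu_y)-Y\|_2\le CHu,\qquad\textrm{where}\quad Y=\sum_{k\in U'}\frac{e_kI_k}{\pi_k(0)}.
\]
Since $\sum_{k\in U'}e_k=0$, Lemma \ref{lem}(a) gives $Y_0-Y=\sum_{k<N'}(I_k-a_k)\beta_k$, with
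\[
\beta_k=\frac{\sum_{k<l\le N'}e_l}{\sum_{k<l\le N'}\pi_l(0)}.
\]
The residuals sum to zero in each $U'_h$. The numerator is therefore at most $\min(N'-k,2N/H)$ in absolute value, and
\[
E(Y-Y_0)^2\le\sum_{k<N'}\pi_k(0)\beta_k^2\le Cu\sum_{j\ge1}\min\Big(1,\frac{N^2}{H^2j^2}\Big)\le\frac{CuN}H.
\]
This proves the first bound.

The terms of $Y_0$ are martingale differences, and $E\{a_k(1-a_k)\}\le\pi_k(0)\{1-\pi_k(0)\}$ by concavity. Hence $E(Y_0^2)\le\sigma_i^2$. By (VA1), $\sum_{k\in U'_h}e_k^2\le N_h/4$. If $o_h$ denotes the range of $\pi_k(0)^{-1}$ over $U'_h$, it follows that
\[
\sigma_i^2\le N^2W_i+\frac14\sum_hN_ho_h.
\]
The sequence $\pi_k(0)^{-1}$ is monotone, so that $\sum_ho_h\le Cu$. Since $N_h\le2N/H$, this proves the last bound.
\end{proof}

\subsection*{Proof of (i)}

\noindent When $i<H$, put $Y_0=0$. The first bound of Lemma \ref{lem2} remains true, because $|\hat\mu_{ps}-\mu_y|\le1$. Let
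\[
\eta=H^{-1}E(1/n')+H^2E(1/n'^2).
\]
Averaging over $i$ and applying the triangle inequality, we obtain for every $y\in[0,1]^N$
\[
\{E(\hat\mu_{ps}-\mu_y)^2\}^{1/2}\le\{W(\pi)+C\eta\}^{1/2}+(C\eta)^{1/2}.
\]
For $H=\lceil\omega^{1/3}\rceil$, equation (\ref{e:Wi}) gives $\eta\le C\omega^{-1/3}W(\pi)$, and (i) follows.

\subsection*{Proof of (ii)}

\noindent Since $H^2/n'\to0$ in probability, it is enough to prove the result conditionally on $n'=i$, along any sequence of values such that $H^2/i\to0$.

If $k$ and $k+1$ belong to the same $U'_h$, then $(y_{k+1}-y_k)^2\le2e_k^2+2e_{k+1}^2$. Therefore
\[
4\sum_{k\in U'}e_k^2\ge\sum_{k<m}(y_{k+1}-y_k)^2-H.
\]
By (VA2), $\sigma_i^2$ is thus of exact order $Nu=u^2i$, and Lemma \ref{lem2} gives $N(\hat\mu_{ps}-\mu_y)=Y_0+o_p(\sigma_i)$.

The increments of $Y_0$ are bounded by $Cu=o(\sigma_i)$. The sum of their conditional variances differs from $\sigma_i^2$ by at most $Cu^2\sum_k|a_k-\pi_k(0)|$. By Lemma \ref{lem}(c), this is $O_p(u^2\sqrt i)=o_p(\sigma_i^2)$. Hence $Y_0/\sigma_i$ converges in distribution to $\mathcal N(0,1)$.

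It remains to show that $N^2\hat v_{ps}/\sigma_i^2\to1$ in probability. For $k\in S_h$, we have $w_k=\pi_k(0)^{-1}|\hat U_h|/\hat N_h$. Since $H(H/i)^2\to0$, equations (\ref{e:four}) and (\ref{e:dh}), Markov's inequality and a union bound give
\[
\max_h\Big|\frac{|\hat U_h|}{\hat N_h}-1\Big|+\max_h|d_h|=o_p(1).
\]
There are $i$ sampled units in $U'$. At most $2HG$ of them belong to some $U'_h$ but not to the corresponding $\hat U_h$, and $HG=o_p(i)$. Consequently,
\[
N^2\hat v_{ps}=\sum_{k\in U'}I_k\,\frac{1-\pi_k(0)}{\pi_k(0)^2}\,e_k^2+o_p(u^2i).
\]
The sum has mean $\sigma_i^2$, and variance at most $Cu^4i=o(\sigma_i^4)$ by Lemma \ref{lem}(b). Slutsky's lemma completes the proof. \qed

\section{Proof of Proposition \ref{p:ex}} \label{a:ex}

\noindent (i) Let $\Gamma_n$ be the value of $\Gamma(\pi)$ for the sample size $n$. Exchanging the order of summation,
\[
\sum_{n\le n_1}\Gamma_n\le\frac{n_1}{\sum_kX_k}\sum_{i<n_1}\frac1i\sum_{n=i+1}^{n_1}(X_{N-n+i+1}-X_{N-n+i})\le1+\ln n_1,
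\]
because the inner sum telescopes to at most $X_N$. The claim follows from Markov's inequality. \\

\noindent (ii) Here $o_p$ and $O_p$ refer to the distribution of the sizes, and the moments of $n'$ are conditional on the sizes. With probability tending to one, $\pi_N<1$ and (SD1) holds with fixed constants. By the representation of uniform spacings and the mean value theorem, we may write
\[
\pi_{m+i+1}-\pi_{m+i}=\frac n{\sum_kX_k}\cdot\frac{\epsilon_{m+i+1}}{\phi(\zeta_i)\sum_{j=1}^{N+1}\epsilon_j},\qquad i<n,
\]
where the $\epsilon_j$ are independent standard exponential variables, and $X_{m+i}\le\zeta_i\le X_{m+i+1}$.

Uniformly for $i\le n/\ln n$, we have $\zeta_i=\xi+o_p(1)$. The sum of $\epsilon_{m+i+1}/i$ over these indices has a mean equivalent to $\ln n$, and a bounded variance. The sum over the other indices is $O_p(\ln\ln n)$, and $\phi$ is bounded away from $0$. Therefore
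\[
\Gamma(\pi)=\frac{f^2}{E(X)\phi(\xi)}\,\frac{\ln n}n\,\{1+o_p(1)\}.
\]
From the definition of $\delta_i$, as in Lemma 1 of \citet{cha},
\[
E\Big(\frac1{n'}\Big)=\Gamma(\pi)+\frac{1-\pi_N}n+\frac{\pi_*(1-\pi_*)}{\pi_m^+}=\Gamma(\pi)+O_p(1/n).
\]
The same representation of the spacings, together with (\ref{e:basic}), gives $E(1/n'^2)=O_p(1/n)$. Hence $\omega\to\infty$ in probability, and $\mathcal R(\pi)=W(\pi)\{1+o_p(1)\}$ by Proposition \ref{p:mm}.

In (\ref{e:W}), the last three terms within the braces are $O(N)$. Finally,
\[
\frac{\pi_m^+B}{N^2}=\Big(\frac1N\sum_{k\le m}X_k\Big)\Big(\frac1N\sum_{k\le m}\frac1{X_k}\Big)=E(X1_{X\le\xi})\,E(X^{-1}1_{X\le\xi})+o_p(1),
\]
which gives the stated limit. \qed

\end{document}
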